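# The Low-Price Blind Spot of Gaussian Process Pricing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weaver et al. (2025) set prices by Thompson sampling from a Gaussian process, with or without a monotonicity constraint (GP-TS-M and GP-TS). We show that, for the RBF kernel with fixed hyperparameters, both algorithms are extremely slow to test low prices. Suppose that prices range over $[0,1]$, noise is Gaussian, and demand is drawn from the prior. If some price earns positive revenue, then almost surely the lowest positive price tested in $T$ rounds has exact order $(\log\log\log T/\log\log T)^2$. For $K$ equally spaced prices, we construct a nonincreasing purchase probability with one jump on which both algorithms have expected regret $T^{1-o(1)}$ at $T=\exp\exp(c\sqrt K\log K)$. This bound comes from an event of probability at least $\exp(-\mathrm{poly}(K))$. If monotonic draws must also be nonnegative at the top price, the probability tends to one.

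## 1 Introduction

Weaver et al. (2025) model demand as a Gaussian process (GP) and post the price that maximizes revenue under a posterior draw. Section EC.4 of their supplement bounds the Bayesian regret, with the uncertainty at each price weighted by that price. Section EC.5 reports large gains when the optimal price is low, and good performance when left-digit bias makes demand discontinuous. It is natural to ask whether the guarantee extends from an average over the prior to every downward-sloping demand curve.

We show that any such extension needs a constant that is doubly exponential in $\sqrt K$, where $K$ is the number of prices. The cause is the price weight combined with the smoothness of the kernel. Every drawn revenue curve vanishes at price zero. After $T$ rounds, it is also close to a polynomial whose degree is of order

$$\Lambda_T=\frac{\log\log T}{\log\log\log T}.$$

Such a polynomial needs a distance of order $\Lambda_T^{-2}$ to climb from zero to a fixed fraction of its largest absolute value. Theorem 1 shows that this is exactly the order of the lowest tested price. Theorem 2 hides the optimal price in the untested region.

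**Earlier Work:** For smooth GP optimization in one dimension, Scarlett (2018) determines the optimal Bayesian regret up to a factor $\sqrt{\log T}$. Takeno and Iwazaki (2026) study the regret tails of GP-TS. Hamidi and Bayati (2020) and Zhang and Combes (2021) give examples in which Thompson sampling fails for a time that is singly exponential in the dimension. The cost of misspecification is studied by Bogunovic and Krause (2021) for GP bandits and by den Boer and Keskin (2020) for pricing with discontinuous demand.

Closest in spirit is Yarotsky (2013), who shows that noise-free expected improvement with a Gaussian kernel can leave part of the domain unexplored. To our knowledge, neither an exact order for the untested region nor a doubly exponential lower bound was known for GP Thompson sampling with noise.

## 2 Gaussian Process Bandits

This section defines the algorithms and collects standard facts. The price set $P$ is either $[0,1]$ or $P_K=\{1/K,2/K,\dots,1\}$. In round $t$, the firm posts $p_t\in P$ and observes the demand at $p_t$ plus noise. The algorithms treat the noise as $N(0,\sigma^2)$ and use the prior $GP(0,k)$, where

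$$k(p,p')=\sigma_D^2\exp\left(-\frac{(p-p')^2}{2l^2}\right).$$

The hyperparameters $\sigma,\sigma_D,l>0$ are fixed. Constants $c,C>0$ may depend on them and may change from line to line.

Let $\mathcal H_t$ be the history before round $t$. Let $\Pi_{t,u}$ be the untruncated posterior given $\mathcal H_t$, with mean $\mu_t$ and standard deviation $\sigma_t$. Each algorithm draws $f_t$ from $\Pi_t=\Pi_{t,u}(\cdot\mid\mathcal C)$ and posts $p_t\in\arg\max_{p\in P}pf_t(p)$. The algorithms differ only in $\mathcal C$:

- **GP-TS** imposes no constraint.
- **GP-TS-M** uses $\mathcal C=\mathcal M(P)=\{g: g'(p)\le0\text{ for all }p\in P\}$.
- **GP-TS-M+** uses $\mathcal C=\mathcal M(P)\cap\{g:g(1)\ge0\}$.

Thus GP-TS-M samples exactly from the truncated posterior, as in Section EC.4 of Weaver et al. (2025). We do not study their basis function implementation. GP-TS-M+ is our own variant and appears only in Theorem 2(b).

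The kernel satisfies $k(p,p')=\sum_{j\ge0}e_j(p)e_j(p')$, where

$$e_j(p)=\sigma_D\,e^{-p^2/2l^2}\frac{p^j}{l^j\sqrt{j!}}.$$

A prior draw is $\sum_j\xi_je_j$ with independent standard normal $\xi_j$. For $g=\sum_jc_je_j$, define

$$\|g\|_H^2=\sum_jc_j^2,\qquad \|g\|_\circ^2=\sum_j2^{-j}c_j^2,\qquad \|g\|_t^2=\|g\|_H^2+\sigma^{-2}\sum_{s<t}g(p_s)^2.$$

We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. The space $H=\{g:\|g\|_H<\infty\}$ contains $e_0$ times every polynomial, and these products are dense in $C^1[0,1]$. In particular, each set $\mathcal C$ has positive prior probability.

We use four facts, which hold for every history. First, the Cameron–Martin norm of $\Pi_{t,u}$ is $\|\cdot\|_t$, so

$$\sigma_t(p)=\max\{g(p):\|g\|_t\le1\}.\tag{1}$$

Hence $\sigma_t(p)$ is nonincreasing in $t$, and it is at most $\sigma/\sqrt N$ once $p$ has been posted $N$ times.

Second, for $q\in H$ and measurable $A$, the Cameron–Martin formula and Cauchy–Schwarz give

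$$\Pi_{t,u}(A+q)=\int_Ae^{-\langle q,g-\mu_t\rangle_t-\|q\|_t^2/2}\,d\Pi_{t,u}(g)\ \ge\ \Pi_{t,u}(A)^2e^{-\|q\|_t^2}.\tag{2}$$

Third, a prior draw $g$ has $\mathbb E\exp(\|g\|_\circ^2/4)=\prod_{i\ge1}(1-2^{-i})^{-1/2}<2$. It is distributed as a centered posterior draw plus an independent centered Gaussian process. Jensen's inequality therefore gives

$$\Pi_{t,u}(\|g-\mu_t\|_\circ\ge x)\le2e^{-x^2/4}.\tag{3}$$

Fourth, for any $N$ prices, the successive posterior variances sum to at most $C\log^2(N+1)$ (Srinivas et al. 2010, Lemmas 5.3–5.4 and Theorem 5). Discarding observations only increases variances. So for any set $S$ of rounds and any $x>0$,

$$\sum_{t\in S}\sigma_t^2(p_t)\le C\log^2(|S|+1),\qquad \#\{t:\sigma_t^2(p_t)\ge1/x\}\le Cx\log^2(x+2).\tag{4}$$

This way of counting rounds follows Cai et al. (2021).

We also need a standard martingale bound.

LEMMA 1. *Let $E_t$ be events determined by the end of round $t$, with conditional probabilities $\pi_t$ given the past. For sums over any fixed range of rounds,*

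$$\mathbb P\Big(\sum_t\pi_t\ge x,\ \sum_t\mathbf 1\{E_t\}\le x/2\Big)\le e^{-x/8}.$$

*Proof.* The process $\exp\big(\sum_t[(1-e^{-1})\pi_t-\mathbf 1\{E_t\}]\big)$ is a supermartingale starting at one. On the stated event it exceeds $e^{x/8}$. □

## 3 Polynomial Approximation of Draws

For a polynomial $Q$ of degree at most $n$,

$$\max_{[0,a]}|Q'|\le\frac{2n^2}{a}\max_{[0,a]}|Q|,\qquad \int_0^1|Q'|\le C_0n^2\int_0^1|Q|,\tag{5}$$

where $C_0$ is an absolute constant. The first inequality is A. Markov's (see Borwein and Erdélyi 1995). The second is due to Hille et al. (1937). The next lemma lets us apply them to GP draws.

LEMMA 2. *If $\|g\|_\circ<\infty$, then $\|g\|_\infty+\|g'\|_\infty\le C\|g\|_\circ$. For every $n\ge C$, there is a polynomial $Q$ of degree less than $n$ with*

$$\|g-Q\|_\infty+\|g'-Q'\|_\infty\le n^{-n/3}\|g\|_\circ.$$

*Proof.* By Cauchy–Schwarz, $g$ is entire and $|g(z)|\le\sigma_De^{3|z|^2/2l^2}\|g\|_\circ$. Cauchy's estimate on the circle of radius $\sqrt j$ bounds the $j$th Taylor coefficient by $C^jj^{-j/2}\|g\|_\circ$ for $j\ge1$. Both claims follow by summing these bounds, with $Q$ the Taylor polynomial. □

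In the other direction, $H$ contains decreasing functions that create a revenue peak at a very low price and are small at higher prices. We build them from the Fejér kernel.

LEMMA 3. *Fix $0<a\le p^*\le1$ and an integer $m\ge1$. For all large $d$, there is a function $v\in H$, nonincreasing on $[0,1]$, with the following properties. Here $C$ may depend on $a$ and $m$.*

*(a) $pv(p)\ge1$ at $p=1/(2d^2)$.*

*(b) $|v(p)|\le Cd^{-2}p^{-2}$ on $(0,a]$, and $|v(p)|\le Cd^{-2}|p-p^*|^m$ on $[a,1]$.*

*(c) $\|v\|_\infty\le Cd^4$ and $\|v\|_H^2\le d^{30d}$.*

*Proof.* For $p=\sin^2\theta$, let $F(p)=\sin^2(d\theta)/(d^2\sin^2\theta)$. This is a polynomial in $p$ of degree $d-1$. It satisfies $0\le F(p)\le\min\{1,1/(d^2p)\}$ on $[0,1]$, and $F\ge4/\pi^2$ on $[0,d^{-2}]$. Define

$$v_0(p)=d^4\int_p^{p^*}(x-p^*)^{2m}\big(F(x)^3+d^{-6}\big)\,dx.$$

Then $v_0$ is nonincreasing and $v_0(1/(2d^2))\ge cd^2$. It satisfies (b), because $F(x)^3+d^{-6}\le2d^{-6}x^{-3}$. Moreover,

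$$|v_0(p)|\le2d^4|p-p^*|^{2m+1}\le2d^6|v_0'(p)|.$$

Let $E$ be the Taylor polynomial of $1/e_0$ of degree less than $d$, and put $u=e_0E$. The Cauchy estimate used in Lemma 2 gives $\|u-1\|_\infty+\|u'\|_\infty=o(d^{-6})$. Hence $(v_0u)'=v_0'u+v_0u'\le0$ for large $d$. For a suitable constant $B$, the function $v=Bv_0u$ satisfies (a), (b) and the first part of (c).

Finally, $v=e_0Q$ for a polynomial $Q=\sum_ja_jp^j$ of degree at most $N=5d$, with $\|Q\|_\infty\le Cd^4$. Repeated use of (5) gives $j!\,|a_j|\le(2N^2)^j\|Q\|_\infty$. Thus, for large $d$,

$$\|v\|_H^2=\sum_{j\le N}a_j^2\,l^{2j}j!\le\|Q\|_\infty^2\sum_{j\le N}(2N^2l)^{2j}\le d^{30d}.\quad\square$$

## 4 The Lowest Tested Price

Consider the Bayesian setting with $P=[0,1]$. The true demand $f$ is drawn from the algorithm's own prior $\Pi_1$, and the noise is independent $N(0,\sigma^2)$. Define

$$R^*=\max_ppf(p),\qquad \Delta(p)=R^*-pf(p),\qquad \underline p_T=\min\{p_t:t\le T,\ p_t>0\}.$$

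THEOREM 1. *In this setting, run GP-TS or GP-TS-M. Almost surely on the event $R^*>0$, price zero is posted only finitely often, and*

$$0<\liminf_{T\to\infty}\Lambda_T^2\,\underline p_T\le\limsup_{T\to\infty}\Lambda_T^2\,\underline p_T<\infty.$$

**Interpreting the Rate:** Let $\tau_\delta$ be the first round with a price in $(0,\delta]$. The theorem says that $\log\log\tau_\delta$ has exact order $\delta^{-1/2}\log(1/\delta)$ as $\delta\to0$. Any change to demand on $(0,\delta]$, however large, goes unobserved until that round. The order is the same with and without monotonicity. We do not need Assumption 1 of Weaver et al. (2025), because (9) below supplies the bound that we use in its place.

*Proof.* **Step 1: Concentration.** Let $\mathbb P_u$ be the law obtained by drawing $f$ from the untruncated prior and running the same algorithm. The true law is $\mathbb P_u(\cdot\mid f\in\mathcal C)$, so its probabilities are larger by at most a constant factor.

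Under $\mathbb P_u$ and given $\mathcal H_t$, the function $g=f-\mu_t$ is centered Gaussian. We claim that, outside an event of probability $O(t^{-4})$,

$$|g(p)|\le C\sqrt{\log t}\,\sigma_t(p)+\frac1{2t}\ \text{ for all }p,\qquad \sum_{s<t}g(p_s)^2\le C\log t.$$

For the first bound, apply Gaussian tail bounds on a grid of spacing $t^{-2}$. By (1), (3) and Lemma 2, $\sigma_t$ is $C$-Lipschitz and $g$ is $C\sqrt{\log t}$-Lipschitz with the required probability. This extends the bound to all $p$.

For the second bound, write $\sigma^{-2}\sum_sg(p_s)^2=\sum_i\lambda_i\zeta_i^2$ with independent standard normal $\zeta_i$. Here $\lambda_i=\gamma_i/(\gamma_i+\sigma^2)$, and the $\gamma_i$ are the eigenvalues of the kernel matrix of past prices. Split the series for $k$ after $\lceil\log t\rceil$ terms. For large $t$, this writes the kernel matrix as a matrix of rank at most $\lceil\log t\rceil$ plus a positive semidefinite matrix of trace at most one. Hence $\sum_i\lambda_i\le C\log t$. The bound now follows from $\mathbb E\exp(\frac14\sum_i\lambda_i\zeta_i^2)\le\exp(\frac12\sum_i\lambda_i)$.

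Under the true law, $(f_t,\mathcal H_t)$ and $(f,\mathcal H_t)$ have the same distribution. So each of the following fails with probability $O(t^{-4})$, and almost surely all three hold for large $t$:

$$\|f_t\|_\circ\le C\sqrt{\log t},\tag{6}$$

$$|f_t(p)-f(p)|\le C\sqrt{\log t}\,\sigma_t(p)+1/t\quad\text{for all }p,\tag{7}$$

$$\sum_{s<t}\big(f_t(p_s)-f(p_s)\big)^2\le C\log t.\tag{8}$$

For an integer $M$, let $A_M=\{g\in\mathcal C:\|g\|_\infty\le M\}$. Stop at the first $t$ with $\Pi_{t,u}(A_M)<\eta$. This shows that $\mathbb P_u(f\in A_M,\ \inf_t\Pi_{t,u}(A_M)<\eta)\le\eta$ for every $\eta>0$. Therefore, almost surely,

$$f\in A_M\quad\Longrightarrow\quad\inf_t\Pi_{t,u}(A_M)>0.\tag{9}$$

As in Russo and Van Roy (2014), equality in distribution also gives $\mathbb E\Delta(p_t)=\mathbb E[p_t(f_t(p_t)-f(p_t))]$. Apply (7), using Cauchy–Schwarz on the event where it fails, and then (4). The expected regret up to $T$ is at most $C\sqrt T\log^{3/2}T$. Borel–Cantelli along powers of two then gives $\sum_{s<t}\Delta(p_s)\le t^{2/3}$ for large $t$. Together with (8), this shows that for every large $t$ some $s<t$ satisfies

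$$\Delta(p_s)+|f_t(p_s)-f(p_s)|\le t^{-1/4}.\tag{10}$$

From now on, assume $R^*>0$ and let constants depend on $f$. Set $M=\lceil\|f\|_\infty\rceil$ and $a=R^*/(8M)$, so that $pf(p)\le R^*/8$ on $[0,a]$. Write $\rho_t=p_tf_t(p_t)$ for the largest drawn revenue. By (10), $\rho_t\ge R^*-t^{-1/4}\ge R^*/2$ for large $t$.

**Step 2: Drawn revenue is never very negative.** We claim that, for large $t$,

$$\max_{p\le a}|pf_t(p)|\le C\rho_t.\tag{11}$$

For GP-TS-M, the price $p_s$ in (10) exceeds $a$ and has $f_t(p_s)>0$. Monotonicity gives $0\le pf_t(p)\le\rho_t$ on $[0,a]$.

For GP-TS, let $\omega_t=\max_pp\sigma_t(p)$. By (7), it is enough to show that $\omega_T\sqrt{\log T}\le6M$ for large $T$. Suppose this fails at $T$. By (1), there is a $q$ with $\|q\|_T^2\le\frac12\log T$ and $\max_ppq(p)\ge4M$. Every curve in $A_M+q$ has maximum revenue at least $3M$. By (2) and (9), the conditional probabilities of $\{\rho_t\ge3M\}$ for $t\le T$ sum to at least $T^{1/3}$ when $T$ is large.

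Apply Lemma 1 and Borel–Cantelli, for each integer $M$. Apart from finitely many $T$, more than $T^{1/3}/2$ of these events then occur. By (7), each sufficiently late occurrence has $\sigma_t^2(p_t)\ge c/\log T$. This contradicts (4) for large $T$, and proves (11).

**Step 3: The lower bound.** Take $n=\lceil4\Lambda_t\rceil$, so that $n^{-n/3}\le1/\log t$ for large $t$. By (6) and Lemma 2, there is a polynomial $Q$ of degree less than $n$ with $\|f_t-Q\|_\infty+\|f_t'-Q'\|_\infty\le1$. Applying (5) to $pQ(p)$ and using (11) gives

$$|(pf_t(p))'|\le C\Lambda_t^2\rho_t\quad\text{on }[0,a].$$

Consequently there is a $c_1\in(0,1]$ such that, for large $t$,

$$p,p_t\in[0,a],\quad|p-p_t|\le c_1\Lambda_t^{-2}\quad\Longrightarrow\quad pf_t(p)\ge\rho_t/2\ge R^*/4.\tag{12}$$

The conclusion is false at $p=0$. Hence $p_t>c_1\Lambda_t^{-2}$ for all large $t$. Since $\Lambda_t$ eventually increases to infinity, this proves the lower bound and the claim about price zero.

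**Step 4: Where the observations lie.** Put $w=c_1\Lambda_T^{-2}$. For large $T$, every interval $I\subset[w,a]$ of length at most $w$ satisfies

$$\sum_{t\le T:\,p_t\in I}p_t^{-2}\le C\log T.\tag{13}$$

To see this, let $t_1$ be a round after which (8) and (12) hold and $\Lambda_t$ increases. Let $t\le T$ be the last round with $p_t\in I$. If $t>t_1$, then (12) gives $f_t(p_s)-f(p_s)\ge R^*/(8p_s)$ for every earlier $p_s\in I$, and (8) bounds their contribution. Round $t$ itself, or all rounds if $t\le t_1$, contributes at most $t_1w^{-2}=o(\log T)$.

We also have

$$\sum_{t\le T}\Delta(p_t)^5\le C\log T\,(\log\log T)^2.\tag{14}$$

Indeed, (7) and $\rho_t\ge R^*-t^{-1/4}$ give $\Delta(p_t)\le2t^{-1/4}+C\sqrt{\log T}\,\sigma_t(p_t)$ for large $t\le T$. Rounds with $\Delta(p_t)\le4t^{-1/4}$ contribute $O(1)$. By (4), at most $Cx^{-2}\log T\,\log^2(2+x^{-2}\log T)$ of the other rounds have $\Delta(p_t)\in(x/2,x]$. Multiplying by $x^5$ and summing over $x=2M2^{-i}$, $i\ge0$, gives (14).

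**Step 5: The upper bound.** A continuous Gaussian process on an interval whose increments all have positive variance almost surely has a unique maximizer (Kim and Pollard 1990, Lemma 2.6). So $\Delta$ has a single zero $p^*$ in $[0,1]$, and $p^*>a$. Since $\Delta$ is analytic, there is an integer $m$ with $|p-p^*|^{2m}\le C\Delta(p)^5$ on $[0,1]$.

Let $d=\lfloor\Lambda_T/60\rfloor$ and $\delta=L/d^2$, where $L$ is a large integer. Let $q=(2M+2)v$, with $v$ from Lemma 3. For large $L$ and $T$, we have $|pq(p)|\le1$ on $[\delta,1]$, while $pq(p)\ge2M+2$ at $p=1/(2d^2)$. Thus every curve in $A_M+q$ has its optimal price in $(0,\delta)$. Also $A_M+q\subset\mathcal C$, because $q$ is nonincreasing.

Suppose that no price in $(0,\delta)$ is posted by round $T$. We bound each part of $\|q\|_T^2$.

- By the choice of $d$, $\|q\|_H^2\le Cd^{30d}\le C\sqrt{\log T}$.
- The finitely many rounds at price zero contribute $O(d^8)=o(\log T)$.
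- By (14), prices in $[a,1]$ contribute at most $Cd^{-4}\log T\,(\log\log T)^2=o(\log T)$.
- For prices in $[\delta,a]$, note that $\delta\ge w$ and use intervals of length $w$. By (13) and Lemma 3(b), they contribute at most

$$Cd^{-4}\log T\sum_{i\ge0}(\delta+iw)^{-2}\le\frac{C\log T}{d^4w\delta}\le\frac{C\log T}{L}.$$

Choose $L$ so that $\|q\|_T^2\le\frac12\log T$ for large $T$. Inequality (2) holds for every $q\in H$, so it applies even though $q$ depends on $f$. Together with (9), it shows that the conditional probabilities of $\{0<p_t<\delta\}$ for $t\le T$ sum to at least $T^{1/3}$. Yet none of these events occurs. By Lemma 1 and Borel–Cantelli, applied for each integer $L$, this happens for only finitely many $T$. Hence $\underline p_T<L/d^2$ for all large $T$. □

## 5 Discontinuous Demand: A Regret Lower Bound

We now turn to a finite price set and a demand curve with values in $[0,1]$. Fix a finite linear combination $\phi$ of the $e_j$ such that, on $[0,1]$,

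$$\tfrac12\le\phi\le1,\qquad\phi'\le-\tfrac1{10},\qquad(p\phi(p))'\ge\tfrac14.$$

Any sufficiently close $C^1$ approximation of $0.9-0.2p$ will do. Let $r=K^{-2}$ and $h=r\phi$, and define

$$D_K(p)=\begin{cases}1,&p\le1/K,\\ h(p),&p>1/K.\end{cases}$$

This curve is nonincreasing and has one jump. The price $1/K$ earns $1/K$, and every other price in $P_K$ earns at most $1/K^2$.

Observations are independent, identically distributed at each price, and have centered $\sigma^2$-sub-Gaussian noise. This covers Gaussian noise. It also covers binary purchases with $\sigma^2=1/4$, the value used by Weaver et al. (2025).

THEOREM 2. *Let the price set be $P_K$ and the demand be $D_K$, with noise as above. There is a $c>0$ such that the following hold for $T_K=\lfloor\exp\exp(c\sqrt K\log K)\rfloor$.*

*(a) For all large $K$, each of GP-TS and GP-TS-M never posts the optimal price in the first $T_K$ rounds with probability at least $\exp(-K^{33})$. Its expected regret at $T_K$ is therefore $T_K^{1-o(1)}$.*

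*(b) GP-TS-M+ never posts the optimal price in the first $T_K$ rounds with probability tending to one as $K\to\infty$.*

**Interpreting the Bound:** Fix $\alpha<1$. Suppose that GP-TS or GP-TS-M has expected regret at most $C_KT^\alpha$ on $P_K$, for every $T$ and every nonincreasing purchase probability. Part (a) forces $\log\log C_K\ge c\sqrt K\log K$ for large $K$. In contrast, a policy that treats the prices as unrelated arms can guarantee regret $O(\sqrt{KT})$ (Audibert and Bubeck 2009). By part (b), for every large $T$ there is a grid of order $\Lambda_T^2$ prices on which GP-TS-M+ has worst-case regret at least $cT/\Lambda_T^2$.

**Discussion of the Example.** The probability in (a) is small because we must exclude early draws with negative demand, which can send the algorithm to the lowest price. We do not know whether (a) holds with constant probability, or whether another curve gives a longer delay. The theorem is asymptotic, and its jump is much larger than the left-digit gaps simulated by Weaver et al. (2025). It does not contradict their simulations or their Bayesian bound.

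The proof uses a grid version of Step 3 above. Fix $\kappa\in(0,1/40]$ with $C_0\kappa^2\le1/10$. Put $n=\lfloor\kappa\sqrt K\rfloor$ and $\epsilon=n^{-n/3}$. That $K$ equally spaced points control polynomials of degree $\kappa\sqrt K$ is classical (Ehlich and Zeller 1964).

LEMMA 4. *The following hold for large $K$.*

*(a) Let $g\in\mathcal M(P_K)$ with $g(1)\ge0$. If $1/K$ maximizes $pg(p)$ over $P_K$, then $\|g\|_\infty\le18\epsilon\|g\|_\circ$.*

*(b) Let $\omega_t=\max\{p\sigma_t(p):p\in P_K,\ p\ge2/K\}$. Then $\sigma_t(1/K)/K\le4\kappa^2\omega_t+2\epsilon$.*

*Proof.* (a) Let $Q$ approximate $g$ as in Lemma 2. Put $\eta=\epsilon\|g\|_\circ$ and $V=\int_0^1|Q'|$. At each grid price, $Q'\le\eta$. Integrating over the grid cells and applying (5) to $Q'$ gives

$$\int_0^1\max\{Q',0\}\le\eta+\frac1K\int_0^1|Q''|\le\eta+0.1V.$$

Hence $Q(0)-Q(1)\ge0.8V-2\eta$. Applying (5) to $Q-Q(1)$ gives $\|Q'\|_\infty\le2n^2V\le0.1KV$. Since $g(1/K)\ge2g(2/K)$,

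$$3\eta\ \ge\ 2Q(2/K)-Q(1/K)\ \ge\ Q(0)-0.3V\ \ge\ Q(1)+0.5V-2\eta.$$

Because $Q(1)\ge-\eta$, we obtain $V\le12\eta$ and $|Q(1)|\le5\eta$. So $\|g\|_\infty\le18\eta$.

(b) Let $\|g\|_t\le1$, let $Q$ approximate $g$, and put $W(p)=pQ(p)$. By (1), $|W|\le\omega_t+\epsilon$ at the grid prices $p\ge2/K$. Every point of $[0,1]$ is within $2/K$ of such a price, and (5) gives $\|W'\|_\infty\le2\kappa^2K\|W\|_\infty$. Therefore $\|W\|_\infty\le2(\omega_t+\epsilon)$. Since $W(0)=0$, we have $|W(1/K)|\le4\kappa^2(\omega_t+\epsilon)$. The claim follows from (1). □

*Proof of Theorem 2.* Take $c=\kappa/7$ in the definition of $T_K$, and let $K$ be large. Define

$$b_t=10\big(K+\sqrt{\log t}\big),\qquad m_t=\sigma^2K^8b_t^2.$$

Then $\epsilon b_t\le K^{-100}$ for all $t\le T_K$.

**Step 1: Concentration.** Generate in advance the sequence of noise terms at each price. Let $S_{p,N}$ be the sum of the first $N$ terms at price $p$. The sub-Gaussian maximal inequality, applied on dyadic blocks, gives

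$$|S_{p,N}|\le\sigma\sqrt{KN}\quad\text{for all }p\in P_K,\ N\le T_K,$$

except with probability at most $2K(1+\log_2T_K)e^{-K/4}=o(1)$. Fix noise sequences with this property. All remaining probabilities refer to the algorithm's draws. We consider only rounds $t\le T_K$ before which $1/K$ has not been posted.

In such a round, every observation so far equals $h$ plus noise. Let $N_p$ count the earlier posts of $p$. For $g\in H$, the normal equations for $\mu_t$ give

$$\langle\mu_t-h,g\rangle_t=-\langle h,g\rangle_H+\sigma^{-2}\sum_pS_{p,N_p}\,g(p)\le(\|h\|_H+K)\|g\|_t.$$

So $\|\mu_t-h\|_t\le2K$. In particular, $|\mu_t-h|\le2K\sigma_t$ and $\|\mu_t\|_\circ\le3K$.

For centered jointly Gaussian $X_i$, we have $\mathbb P(\max_i|X_i|\le x)\ge\prod_i\mathbb P(|X_i|\le x)$ (Šidák 1967). Apply this to the $2K$ centered values and derivatives on $P_K$, whose variances are bounded, and then use (2). For $q\in H$ and $0<x\le1$,

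$$\Pi_{t,u}\big(|g-q|\le x\text{ and }|g'-q'|\le x\text{ on }P_K\big)\ge(x/C)^{4K}e^{-\|q-\mu_t\|_t^2}.\tag{15}$$

Taking $q=h$ and $x=r/10$ gives $\Pi_{t,u}(\mathcal C)\ge e^{-5K^2}$ for all three algorithms.

Call a draw *good* if $\|f_t\|_\circ\le b_t$ and $|f_t-h|\le b_t\sigma_t$ on $P_K$. By (3) and Gaussian tail bounds, the conditional probability that a draw is not good is at most

$$e^{5K^2}(2K+2)e^{-(b_t-3K)^2/4}\le e^{-K^2}t^{-2}.$$

These probabilities sum to $o(1)$. A good draw is within $K^{-4}$ of $h$ at every price with $N_p\ge m_t$.

**Step 2: Proof of (b).** Suppose that a good draw of GP-TS-M+ selects $1/K$. By Lemma 4(a), it lies in

$$A=\{g\in\mathcal C:\|g\|_\infty\le K^{-90},\ \|g\|_\circ\le b_t\}.$$

If $t>K^{13}$, some price has $N_p\ge(t-1)/K\ge m_t$. A good draw is at least $r/2-K^{-4}$ at that price, so it is not in $A$.

If $t\le K^{13}$, consider the sets $A+x\phi$ for $x=5iK^{-90}$ and $i=1,\dots,K^{20}$. They are disjoint subsets of $\mathcal C$. Since $\phi$ has finitely many nonzero coefficients, every $g\in A$ satisfies

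$$|\langle\phi,g-\mu_t\rangle_t|\le Ct\|g-\mu_t\|_\circ\le CK^{14}.$$

Also $\|\phi\|_t^2\le CK^{13}$. By the equality in (2), each translate has probability at least $\Pi_t(A)/2$. Hence $\Pi_t(A)\le2K^{-20}$. Summing over $t\le K^{13}$ proves (b).

**Step 3: A prescribed opening.** For part (a), we prescribe the first $t_0\le K^{12}$ prices. GP-TS-M must post price one $K^{11}$ times. GP-TS must post every price other than $1/K$ exactly $K^{11}$ times, in a fixed order.

To force price one, apply (15) with $x=1$ and $q=K^4\phi$. Every curve in that event lies in $\mathcal M(P_K)$ and selects price one. To force another price $u$ under GP-TS, take $x=1$ and

$$q(p)=K^4e_0(p)\big(K^{-2}-(p-u)^2\big).$$

This function has revenue greater than two at $u$, and is nonpositive at all other grid prices.

In both cases $\|q-\mu_t\|_t^2\le CK^{20}$ for $t\le t_0$. The whole opening therefore has probability at least $\exp(-CK^{32})$. We condition on it. By Step 1, with conditional probability $1-o(1)$, all later draws under consideration are good. It remains to show that $1/K$ is then avoided with conditional probability $1-o(1)$.

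**Step 4: The top price stays well estimated.** We show by induction that price one has been posted at least $m_t$ times before each round $t>t_0$.

Suppose this holds in a round $s$. The revenue of $h$ at price one exceeds its revenue at every other grid price by at least $r/(4K)>2K^{-4}$. So another price can be posted in round $s$ only if it has been posted fewer than $m_s$ times. Hence

$$\#\{s:t_0<s<t,\ p_s\ne1\}\le K(m_t+1).\tag{16}$$

Before round $t$, price one has thus been posted at least $\max\{K^{11},\,t-1-t_0-K(m_t+1)\}$ times. The first term exceeds $m_t$ for $t\le K^{13}$, and the second does for $t>K^{13}$. This completes the induction and gives

$$r/3\le f_t(1)<2r\quad\text{for }t>t_0.\tag{17}$$

For GP-TS-M, (17) and Lemma 4(a) exclude $p_t=1/K$, because $18\epsilon b_t<r/3$. This proves the probability bound for GP-TS-M.

**Step 5: GP-TS.** With $\omega_t$ as in Lemma 4(b), we claim that $b_t\omega_t\le80r$ for all $t>t_0$ under consideration, except with probability $o(1)$.

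If $\log t\le K^3$, the opening gives $b_t\omega_t\le20K^{3/2}\sigma K^{-11/2}\le r$.

If $\log t>K^3$, then $b_t\le20\sqrt{\log t}$, so it is enough to show that $\omega_t\sqrt{\log t}\le4r$. Suppose otherwise, and let $u$ be the price attaining $\omega_t$. In each round $s<t$, with conditional probability at least $t^{-2/3}$, the draw exceeds $\mu_s(u)+\sqrt{\log t}\,\sigma_s(u)$ at $u$. In that case,

$$uf_s(u)\ge\big(\sqrt{\log t}-2K\big)\,u\sigma_s(u)\ge2r.$$

So the conditional probabilities of the events $\{p_sf_s(p_s)\ge2r\}$, for $t_0<s<t$, sum to at least $t^{1/4}$. By (16) and (17), at most $K(m_t+1)\le t^{1/4}/2$ of these events occur. Lemma 1 bounds the probability of this combination by $\exp(-t^{1/4}/8)$. These bounds sum to $o(1)$ over $t>e^{K^3}$, which proves the claim.

By Lemma 4(b), the drawn revenue at the lowest price now satisfies

$$\frac{f_t(1/K)}K\le\frac rK+b_t\big(4\kappa^2\omega_t+2\epsilon\big)\le\frac rK+\frac r5+2K^{-100}<\frac r3.$$

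By (17), that price is not posted.

For both algorithms, the optimal price is therefore avoided through round $T_K$ with probability at least $(1-o(1))\exp(-CK^{32})\ge\exp(-K^{33})$. Each such round loses at least $1/(2K)$. The expected regret is at least $T_K\exp(-K^{33})/(2K)=T_K^{1-o(1)}$. □
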